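# Local Information Privacy When the Curator Supplies the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local information privacy (LIP) gains accuracy over local differential privacy (LDP) by tuning noise to the data prior. In the uncertain-prior model of Jiang, Li and Tandon, the curator knows this prior and the user does not. We ask whether the user can obtain it from the curator, who will misreport it whenever that improves its estimate. If the prior is arbitrary, asking gains nothing over LDP for binary data, and at most an absolute constant factor in mean square error for any alphabet, query and budget. If the prior stays away from the boundary of the simplex, asking can gain a factor proportional to the alphabet size. We give an exactly optimal binary menu of mechanisms, and the exact large-budget error for every query and every compact convex set of positive priors. In that limit, the minimax error equals that of a user who knows the prior. Finally, for histograms on $d$ symbols of probability at least $\delta$, the optimal error at the uniform prior is $\Theta(\min\{1,e^{-\epsilon}+d(e^{-\epsilon}-\delta)_+\})$. The two regimes therefore separate at $\delta=e^{-\epsilon}$.

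**Index Terms:** local information privacy, data aggregation, uncertain prior, incentive compatibility.

## 1 Introduction

An organization that collects data often knows more about their distribution than the people who supply them. This is a difficulty for context-aware privacy, because the user must choose the noise and the right noise depends on the distribution.

### 1.1 Local Information Privacy with an Uncertain Prior

LIP requires each posterior probability to stay within a factor $e^{\epsilon}$ of its prior value. Jiang, Li and Tandon [1] consider a curator who knows the prior exactly and a user who knows only a set $\mathcal P$ containing it. Their solution, bounded-prior LIP (BP-LIP), uses one mechanism that is private for all of $\mathcal P$. As $\mathcal P$ grows, BP-LIP turns into LDP.

### 1.2 Asking the Curator

The user could instead ask for the prior. Given a report $r$, the randomized response (RR) mechanism of [1] releases the input with probability $1-e^{-\epsilon}$ and a sample from $r$ otherwise.

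This mechanism rewards lying. Take a bit $X$ with $\Pr(X=1)=0.3$ and $e^\epsilon=9$. By reporting $0.1$, the curator lowers its mean square error (MSE) from $0.0441$ to $0.0363$. The output $1$ then divides the probability of $X=0$ by $25$, where only $9$ is allowed.

The user therefore needs a menu on which the curator's most accurate choice is private for the true prior. We study how accurate such a menu can be.

### 1.3 Related Work

Mechanisms for a known prior are studied in [1], [3] for LIP and in [4] for its one-sided relative, pointwise maximal leakage. Prior uncertainty has been handled by requiring privacy on a whole set. Examples are intervals [1], [2], confidence sets [5], and distributions bounded below [6]. Privacy for all priors is equivalent to LDP [2], [7]. Those equivalences do not apply to a menu, whose mechanisms each need to be private for only one prior.

Menus of experiments for a privately informed receiver appear in economics, with payments [8] and without [9]. Work on incentives and manipulation in privacy has mainly considered strategic data holders [10], [11]. To our knowledge, eliciting the prior of a privacy constraint from the curator has not been studied.

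We borrow the revelation principle, the Brier score, and the supergradient description of proper scoring rules [12]. We also use two-point Gaussian quadrature and the greedy clustering step from $k$-median rounding [13].

### 1.4 Main Contributions

(1) We define truthful LIP menus and show that one menu is optimal for all priors simultaneously. For binary data, we find it in closed form in two regimes.

(2) For arbitrary priors, we extend the equivalence with LDP from single mechanisms to all elicitation protocols. The optimal errors agree exactly for binary data and within a factor $46$ in general.

(3) For bounded priors, we determine the exact large-budget error. Its maximum equals the known-prior benchmark.

(4) For summation and histograms, we construct menus whose error bound is independent of the alphabet size once all probabilities are at least $e^{-\epsilon}$. For histograms we prove a matching lower bound on both sides of this threshold. The menus can beat every BP-LIP mechanism by a factor $\Omega(d)$.

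### 1.5 Paper Organization

Sections 2 and 3 give the definitions and the model. Section 4 states the tradeoffs, Section 5 evaluates them on an example, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Privacy Definitions and Relationships

The private input $X$ takes $d\ge2$ values. Let $\Delta$ be the simplex of priors and $\Delta^\circ$ the set of positive priors. Fix $\epsilon>0$ and write
$$\eta=e^{-\epsilon}.$$
A mechanism $Q$ assigns to each input $x$ a distribution $Q_x$ of the output $Y$. Under the prior $\theta$, the output has distribution $\lambda=\sum_x\theta_xQ_x$. Output spaces are arbitrary, and sums over outputs stand for integrals when necessary. Our constructions have finitely many outputs.

**Definition 1 (LDP).** $Q$ is $\epsilon$-LDP if $Q_x(S)\ge\eta Q_{x'}(S)$ for all $x,x'$ and all output events $S$.

**Definition 2 (LIP and BP-LIP [1]).** $Q$ is $\epsilon$-LIP for $\theta$ if
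$$\eta\lambda(S)\le Q_x(S)\le\lambda(S)/\eta\qquad\text{for all }x,S.\tag{1}$$
It is $\epsilon$-BP-LIP on $\mathcal P$ if (1) holds for every $\theta\in\mathcal P$.

Thus $\epsilon$-LDP implies $\epsilon$-LIP for every prior, and $\epsilon$-LIP for any one prior implies $2\epsilon$-LDP. For $0<\delta\le1/d$, put
$$\mathcal P_\delta=\{\theta\in\Delta:\theta_x\ge\delta\text{ for all }x\}.$$
Applying (1) at the vertices of $\mathcal P_\delta$ shows that BP-LIP on this set implies
$$Q_x(S)\ge(1-d\delta)\,\eta\,Q_{x'}(S).\tag{2}$$
So BP-LIP is close to LDP when $d\delta$ is small.

## 3 Models and Problem Formulation

### 3.1 System and Threat Models

The curator estimates $\sum_i f(X_i)$ from independent users. The query $f$ is an injective map into a Euclidean space. It is scalar for summation, and $f(x)=e_x$, the unit vector, for histograms. The total MSE is the sum of the users' errors [1, Theorem 1], so we consider one user. Define
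$$\mathcal E(\theta,Q)=E\big\|f(X)-E[f(X)\mid Y]\big\|^2,\qquad V(\theta)=E\|f(X)-Ef(X)\|^2.$$
We also write
$$D_{xy}=\|f(x)-f(y)\|^2,\qquad h_x(\theta)=(D\theta)_x=\|f(x)-Ef(X)\|^2+V(\theta).$$

The user knows a convex set $\mathcal P\subseteq\Delta^\circ$ containing $\theta$ and commits to a menu $(Q^r)_{r\in\mathcal P}$. The curator knows $\theta$ and sends a report $r$ that minimizes its MSE. The user then runs $Q^r$. There are no payments.

**Definition 3 (Truthful LIP).** A menu is *truthful* if, for all $\theta,r\in\mathcal P$, the mechanism $Q^\theta$ is $\epsilon$-LIP for $\theta$ and
$$\mathcal E(\theta,Q^\theta)\le\mathcal E(\theta,Q^r).\tag{3}$$

The $\epsilon$-LIP guarantee relies on the curator choosing its report for accuracy. A curator who lies for another purpose still faces a $2\epsilon$-LDP mechanism.

**Remark 1.** Fix the user's side of any interactive protocol. Each curator strategy induces a mechanism from $X$ to the curator's view. Suppose that, for every prior, some error-minimizing strategy gives an $\epsilon$-LIP view. These views form a truthful menu, so our lower bounds cover all such protocols. In particular, to construct a menu it suffices to post a compact list of mechanisms and check that the curator's best choices are private.

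### 3.2 Problem Formulation

Let $\mathcal E^{T}(\theta)$ be the infimum of $\mathcal E(\theta,Q^\theta)$ over truthful menus on $\mathcal P$. Let $\mathcal E^{LIP}(\theta)$, $\mathcal E^{BP}(\theta)$ and $\mathcal E^{LDP}(\theta)$ be the least errors under the three constraints of Section 2. In each of these benchmarks, the mechanism may be selected using $\theta$.

Taking limits of mechanisms requires a topology. Following Blackwell [14], represent $Q$ by the image $\mu$ of $\sum_xQ_x$ under the normalized likelihood vector $v\in\Delta$. These measures are characterized by $\int v\,d\mu=\mathbf 1$ and form a weakly compact set. The error
$$\mathcal E(\theta,Q)=\int\min_g\sum_x\theta_xv_x\|f(x)-g\|^2\,d\mu$$
is jointly continuous. Condition (1) is closed in $(\theta,\mu)$, since it says
$$\int\sum_x\big[(\eta\,\theta\cdot v-v_x)_++(\eta v_x-\theta\cdot v)_+\big]\,d\mu=0.$$

**Proposition 1.** One truthful menu attains $\mathcal E^T(\theta)$ at every $\theta\in\mathcal P$. The function $\mathcal E^T$ is concave, and
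$$\mathcal E^{LIP}\le\mathcal E^T\le\mathcal E^{BP}\le\mathcal E^{LDP}.$$

*Proof.* Let $\mathcal M$ be the closure of the set of mechanisms appearing on truthful menus. By (3), $\mathcal E^T(\theta)=\min_{Q\in\mathcal M}\mathcal E(\theta,Q)$. This is a minimum of concave functions.

For each $\theta$, take truthful menus approaching $\mathcal E^T(\theta)$ and a limit point of their entries at $\theta$. The limit is LIP for $\theta$ and minimizes the error over $\mathcal M$. These limits form the required menu.

Posting all BP-LIP mechanisms gives the middle inequality. The other two are immediate. ∎

## 4 Mechanism Design and Utility-Privacy Tradeoff

### 4.1 Optimal Menu under the Binary Model

Let $f(X)=X\in\{0,1\}$ and $p=\Pr(X=1)$. For $A,B>0$, let $RR(A,B)$ flip $0$ with probability $A/(1+A+B)$ and flip $1$ with probability $B/(1+A+B)$. Its error is
$$p(1-p)-\frac{p^2(1-p)^2}{(p+A)(1-p+B)}.\tag{4}$$
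Substitution in (1) shows that it is LIP for $p$ exactly when
$$A\ge\alpha(p),\quad B\ge\alpha(1-p),\qquad\text{where }\alpha(p)=\frac{\max\{\eta p,\ \eta-p\}}{1-\eta}.\tag{5}$$
The next theorem is proved in Appendix A.

**Theorem 1 (Optimal binary menus).**

(a) If $\mathcal P=(0,1)$, it is optimal to ignore the report and use $\epsilon$-LDP randomized response. Hence $\mathcal E^T=\mathcal E^{LDP}$.

(b) Suppose $\mathcal P=[a,b]\subseteq[\frac{\eta}{1+\eta},\frac1{1+\eta}]$. Let $m$ be its point nearest to $1/2$, and put
$$W_m(p)=\Big(\frac{1-m}{1-\eta}+\frac m{1+\eta}\Big)\Big(\frac mp\Big)^{\eta}-\frac p{1+\eta}.$$
An optimal menu is $Q^p=RR(A_p,B_p)$, where
$$(A_p,B_p)=\begin{cases}\big(\frac{\eta p}{1-\eta},\ W_m(p)-1+p\big),&p\le m,\\[4pt]\big(W_{1-m}(1-p)-p,\ \frac{\eta(1-p)}{1-\eta}\big),&p\ge m.\end{cases}$$
On this menu, the true prior is the unique best report.

The two branches of $\alpha$ explain the difference. Truthfulness forces $A_p$ to be nondecreasing. The branch $\eta p$ is compatible with this. The branch $\eta-p$, which prevents a rare value from becoming too likely, is largest at $p=0$. Its cost is therefore passed on to every other prior.

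### 4.2 M-ary Model with an Arbitrary Prior

For larger alphabets, every mechanism on the menu must avoid tempting a curator whose prior is nearly concentrated on two symbols. Appendix B turns this observation into the following comparison.

**Theorem 2 (Comparison with LDP).** Let $\mathcal P=\Delta^\circ$. The following hold for every alphabet, query and prior.

(a) For every $\epsilon$,
$$\mathcal E^T(\theta)\le\mathcal E^{LDP}(\theta)\le46\,\mathcal E^T(\theta).$$

(b) As $\epsilon\to\infty$, both $e^\epsilon\mathcal E^T(\theta)$ and $e^\epsilon\mathcal E^{LDP}(\theta)$ tend to $\sum_yh_y(\theta)$, which is at least $d\,V(\theta)$.

(c) If $f$ is scalar, then for every $\epsilon$,
$$V(\theta)-\mathcal E^T(\theta)\le e^\epsilon\big(V(\theta)-\mathcal E^{LDP}(\theta)\big).$$

Part (c) addresses small budgets, where all errors are close to $V(\theta)$ and the variance reduction is what matters. For a fair bit, knowing the prior multiplies this reduction by $(1+\eta)^2$, which tends to $4$ as $\epsilon\to0$. Asking for the prior multiplies it by a factor tending to $1$, for every scalar query.

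### 4.3 Utility-Privacy Tradeoff for Bounded Priors

A *path to $\theta$ in $\mathcal P$* is a coordinatewise nondecreasing map $z:[0,1]\to\mathbb R^d_+$ with $z(t)\in t\mathcal P$ and $z(1)=\theta$. It assembles the population gradually, keeping the composition $z(t)/t$ plausible throughout. Define
$$L_{\mathcal P}(\theta)=V(\theta)+\max_z\int_0^1V\big(z(t)/t\big)\,dt.\tag{6}$$
The following theorem is proved in Appendix C.

**Theorem 3 (Exact large-budget error).** Let $\mathcal P\subset\Delta^\circ$ be compact and convex. For every query and every $\theta\in\mathcal P$,
$$\lim_{\epsilon\to\infty}e^\epsilon\,\mathcal E^T(\theta)=L_{\mathcal P}(\theta).$$
Moreover,
$$\lim_{\epsilon\to\infty}e^\epsilon\sup_{\mathcal P}\mathcal E^T=\lim_{\epsilon\to\infty}e^\epsilon\sup_{\mathcal P}\mathcal E^{LIP}=2\max_{\mathcal P}V.$$

Taking $\mathcal P=\{\theta\}$ gives the known-prior constant $2V(\theta)$. Truthfulness replaces one copy of $V(\theta)$ by the largest average variance along a path. In contrast, (2) and Theorem 2(b) show that the BP-LIP constant on $\mathcal P_\delta$ is at least $(1-d\delta)\,d\,V(\theta)$.

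**Corollary 1.** For histograms on $\mathcal P_\delta$, an optimal path is $z_x(t)=\min\{\theta_x,s(t)\}$, where $s(t)$ makes the coordinates sum to $t$. Thus
$$L_{\mathcal P_\delta}(\theta)=2-\|\theta\|^2-\int_0^1\frac{\|z(t)\|^2}{t^2}\,dt,$$
which does not depend on $\delta$.

*Proof.* Here $V(\nu)=1-\|\nu\|^2$. The stated vector minimizes $\|z\|^2$ subject to $0\le z\le\theta$ and $\sum_xz_x=t$, and it is nondecreasing in $t$. The vector $z(t)/t$ is either uniform or has least coordinate $\min_x\theta_x/t\ge\delta$. ∎

In particular, excluding an arbitrarily thin neighborhood of the boundary changes the limiting histogram constant from $2(d-1)$ to less than $2$.

### 4.4 Applications to Summation and Histogram Estimation

We now determine how large that neighborhood must be at a finite budget. Scale the query so that $\max D_{xy}=1$, and let $\upsilon$ be the uniform prior. Then $V(\upsilon)\ge1/4$ for histograms, and $V(\upsilon)\ge1/12$ for summation of equally spaced values.

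**Theorem 4 (Threshold for elicitation).** Let $\mathcal P=\mathcal P_\delta$.

(a) Suppose $\max D_{xy}=1$ and $V(\upsilon)\ge\kappa>0$. There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $d,\epsilon,\delta$ and all $\theta\in\mathcal P_\delta$,
$$\mathcal E^T(\theta)\le C_\kappa\big(e^{-\epsilon}+d(e^{-\epsilon}-\delta)_+\big).$$

(b) For histograms, both $\mathcal E^T(\upsilon)$ and $\sup_{\mathcal P_\delta}\mathcal E^T$ are within absolute constant factors of
$$\min\big\{1,\ e^{-\epsilon}+d(e^{-\epsilon}-\delta)_+\big\}.$$

The proof is in Appendix D. The menu adds noise directed by the report, together with uniform noise whose amount includes the Brier score of the report at the user's actual value. The uniform noise acts as a fine for misreporting, paid in accuracy.

**Remark 2.** Let $f(x)=e_x$ and $e^{-\epsilon}\le\delta\le1/(2d)$. By (2), a BP-LIP mechanism keeps every posterior probability under $\upsilon$ at most $2/(2+(d-1)\eta)$. Hence
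$$\mathcal E^{BP}(\upsilon)\ge\frac{(d-1)\eta}{2+(d-1)\eta}=\Omega(d\eta),\qquad\text{whereas}\qquad\mathcal E^T(\upsilon)=O(\eta).$$
Lowering $\delta$ to $\eta/2$ raises $\mathcal E^T(\upsilon)$ back to order $d\eta$, although the true prior is still uniform.

## 5 Evaluation

The table evaluates (4) for $e^\epsilon=9$. The BP-LIP column uses the mechanism of [1, Proposition 2], which here is $RR(0.1125,0.1125)$.

| $p$ | Known prior | Truthful on $[0.1,0.9]$ | BP-LIP on $[0.1,0.9]$ | LDP, or truthful on $(0,1)$ |
|---|---|---|---|---|
| 0.1 | 0.0189 | 0.0258 | 0.0524 | 0.0549 |
| 0.3 | 0.0441 | 0.0470 | 0.0784 | 0.0842 |
| 0.5 | 0.0525 | 0.0525 | 0.0834 | 0.0900 |

At these priors, the truthful menu closes more than 80% of the gap between LDP and known-prior LIP. BP-LIP closes less than 20%.

## 6 Conclusion

Asking an accuracy-seeking curator for the prior is useful when the user can rule out very rare values. Without any restriction on the prior, it gives the error of LDP up to a constant factor. For histograms, the dividing probability is $e^{-\epsilon}$.

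We have not optimized the constants in Theorems 2(a) and 4. Exact finite-budget menus beyond Theorem 1, and the extension to latent secrets, remain open.

## Appendix A: Proof of Theorem 1

For any binary-input mechanism, Bayes' rule gives
$$\mathcal E(s,Q)=s(1-s)-s^2(1-s)^2I_Q(s),\qquad I_Q(s)=\sum_y\frac{(Q_1(y)-Q_0(y))^2}{sQ_1(y)+(1-s)Q_0(y)}.$$
We first reduce to two outputs without making any lie more attractive.

**Lemma 1.** Suppose $Q$ is LIP for $p\in(0,1)$ and $Q_0\ne Q_1$. Then some $RR(A,B)$ is LIP for $p$, has the same error as $Q$ at $p$, and has no smaller error at any prior.

*Proof.* Let $Z=(Q_1(Y)-Q_0(Y))/\lambda(Y)$, with $Y\sim\lambda$ under the prior $p$. Put $m_j=EZ^j$, so that $m_1=0$ and $m_2>0$. Since $Q_1/\lambda=1+(1-p)Z$ and $Q_0/\lambda=1-pZ$, condition (1) reads
$$-\frac1{1-p+\alpha(1-p)}\le Z\le\frac1{p+\alpha(p)}.$$

The polynomial $q(t)=t^2-(m_3/m_2)t-m_2$ has roots $t_-<0<t_+$, and $Eq(Z)=E[Zq(Z)]=0$. Therefore $E[(Z-t_+)(Z-t_-)^2]=0$. As $Z$ is nonconstant, this forces $\Pr(Z\ge t_+)>0$. Likewise $\Pr(Z\le t_-)>0$. So the numbers defined by $p+A=1/t_+$ and $1-p+B=-1/t_-$ satisfy (5).

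Let $s=p+k\in(0,1)$. Since $E[Z(Z-km_2)]=m_2$, Cauchy–Schwarz gives
$$I_Q(s)=E\frac{Z^2}{1+kZ}\ge\frac{m_2^2}{E[(Z-km_2)^2(1+kZ)]}=\frac{m_2^2}{m_2+km_3-k^2m_2^2}.$$
The last expression equals $1/((s+A)(1-s+B))$, and equality holds at $k=0$. ∎

If one entry of a truthful menu has equal rows, then by (3) all entries do, and the lower bounds are trivial. Otherwise, replace each entry using Lemma 1. This preserves truthfulness and the error at the true prior. With
$$C_r(s)=(s+A_r)(1-s+B_r),$$
condition (3) becomes $C_s(s)\le C_r(s)$.

**Part (a).** We claim that $A_p$ is nondecreasing. Suppose $p<r$ and $A_p>A_r$. Then $C_p(p)\le C_r(p)$ forces $B_p<B_r$. Hence
$$\frac{C_p(s)}{C_r(s)}=\frac{s+A_p}{s+A_r}\cdot\frac{1-s+B_p}{1-s+B_r}$$
is strictly decreasing in $s$. But it is at most $1$ at $p$ and at least $1$ at $r$, a contradiction.

By (5), $A_p\ge\lim_{r\downarrow0}\alpha(r)=\eta/(1-\eta)$ for every $p$. Symmetry gives the same bound for $B_p$. The error (4) increases in both parameters, and $A=B=\eta/(1-\eta)$ is LDP randomized response.

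**Part (b), achievability.** On this interval $\alpha(p)=\eta p/(1-\eta)$, and the same formula holds at $1-p$. Consider $a\le p<m$, which implies $m\le1/2$. We have $W_m'=-1-\eta W_m/p$.

The function $G=W_m-(1-p)/(1-\eta)$ vanishes at $m$ and satisfies
$$(p^\eta G)'=\frac{\eta}{1-\eta}\,p^{\eta-1}(2p-1)\le0.$$
Thus $G\ge0$, which proves (5). Also $A_p'>0>B_p'$ and
$$(1-p+B_p)A_p'+(p+A_p)B_p'=0.$$
By symmetry, (5) and these derivative relations hold for $p>m$ too. The two formulas agree at $m$, where (5) holds with equality. Consequently $\partial_rC_r(s)=(r-s)(A_r'-B_r')$ for $r\ne m$, and $r=s$ is the unique minimizer.

**Part (b), optimality.** Take any truthful two-output menu. Put $C(s)=C_s(s)=\min_rC_r(s)$ and $U=s+A_s\ge s/(1-\eta)$. The function $C(s)+s^2$ is a minimum of affine functions, so $C$ is locally Lipschitz on $(a,b)$. Wherever $C$ is differentiable, it is tangent to $C_s$. Therefore
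$$C'(s)=\frac{C(s)}U-U\le\frac{(1-\eta)C(s)}s-\frac s{1-\eta}.$$

For $s\le m$, the proposed menu has $C^*(s)=sW_m(s)/(1-\eta)$, which satisfies this relation with equality. Hence $s^{\eta-1}(C-C^*)$ is nonincreasing on $(a,m)$. By (5), $C(s)\ge s(1-s)/(1-\eta)^2$, and the right side equals $C^*(m)$ at $m$. It follows that $C\ge C^*$ on $(a,m)$ and at $m$.

If $a<m$, letting $s\downarrow a$ in $C_a(s)\ge C(s)$ covers the endpoint. The other side of $m$ is symmetric. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** Let $Q$ be an entry of a truthful menu on $\Delta^\circ$, and put $c=\eta/(1-\eta)$. For all $x,x'$ and $s\in(0,1)$,
$$\sum_y\frac{(Q_x(y)-Q_{x'}(y))^2}{sQ_x(y)+(1-s)Q_{x'}(y)}\le\frac1{(s+c)(1-s+c)}.\tag{7}$$
Consequently, for every output event $S$,
$$Q_{x'}(S)\ge\eta\,Q_x(S)^2.\tag{8}$$

*Proof.* Assume $x\ne x'$. For each $s$, approach $se_x+(1-s)e_{x'}$ by positive priors, and let $\tilde Q^s$ be a limit point of their menu entries. It is LIP for the limiting prior. At that prior, it is at least as accurate as every mechanism in the closure of the menu, including $Q$.

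Errors on this edge of the simplex are $D_{xx'}>0$ times binary errors. So the rows $x,x'$ of the mechanisms $\tilde Q^s$ form a truthful binary menu on $(0,1)$. By Theorem 1(a), these mechanisms are no more accurate at their priors than LDP randomized response. Neither is $Q$, which proves (7).

Letting $s\downarrow0$ and using Fatou's lemma gives
$$\sum_y\frac{Q_x(y)^2}{Q_{x'}(y)}\le1+\frac1{c(1+c)}=e^\epsilon-1+e^{-\epsilon}\le e^\epsilon.$$
Cauchy–Schwarz now gives (8). ∎

Let $Q$ be the entry at $\theta$ of an optimal menu. Put $g(Y)=E[f(X)\mid Y]$ and $\ell_x=E[\|f(x)-g(Y)\|^2\mid X=x]$.

**Part (a).** Process the inputs in increasing order of $\ell_x$. Make $x$ a center unless an earlier center $z$ has $D_{xz}\le25\ell_x$. Let $\pi(x)$ be a center nearest to $x$. Then $D_{x\pi(x)}\le25\ell_x$, and distinct centers satisfy $D_{zz'}>25\max\{\ell_z,\ell_{z'}\}$.

For each center $z$, let
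$$S_z=\{\|g(Y)-f(z)\|\le\tfrac32\sqrt{\ell_z}\}.$$
These events are disjoint. Markov's inequality gives $Q_z(S_z)\ge5/9$. By (8), $Q_x(S_z)\ge25\eta/81$ for every $x$.

If $z\ne\pi(x)$, then $\sqrt{D_{xz}}\ge\frac12\sqrt{D_{z\pi(x)}}>\frac52\sqrt{\ell_z}$. So on $S_z$ we have $\|f(x)-g(Y)\|\ge\frac25\sqrt{D_{xz}}$. Summing over centers,
$$\ell_x\ge\frac{4\eta}{81}\sum_{z\ne\pi(x)}D_{xz}.$$

If there are $k$ centers, apply $k$-ary $\epsilon$-LDP randomized response to $\pi(X)$ and decode $z$ as $f(z)$. Each wrong center has probability $1/(e^\epsilon+k-1)\le\eta$. The error given $x$ is therefore at most $(25+81/4)\ell_x\le46\ell_x$. Averaging over $\theta$ proves (a).

**Part (b).** Randomized response on all $d$ symbols gives $\mathcal E^{LDP}(\theta)\le\eta\sum_yh_y(\theta)$. In particular, every $\ell_y$ tends to $0$.

For a small fixed $\gamma>0$, the events $S_y=\{\|g(Y)-f(y)\|\le\gamma\}$ are disjoint, and $Q_y(S_y)\to1$. By (8),
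$$\ell_x\ge(1-o(1))\,\eta\sum_{y\ne x}\big(\sqrt{D_{xy}}-\gamma\big)^2.$$
Average over $\theta$, let $\epsilon\to\infty$, and then let $\gamma\to0$.

**Part (c).** Write $\theta_x(f(x)-Ef(X))=M(\mu_x^+-\mu_x^-)$, where $M>0$ and $\mu^\pm$ are probability vectors with disjoint supports. With $Q^\pm=\sum_x\mu^\pm_xQ_x$, any mechanism satisfies
$$V(\theta)-\mathcal E(\theta,Q)=M^2\sum_y\frac{(Q^+(y)-Q^-(y))^2}{\lambda(y)}.$$

Put $t=(1-\eta)/(1+\eta)$. For our $Q$, condition (1) gives $\lambda\ge\eta(Q^++Q^-)/2$. The left side of (7) is jointly convex in the two distributions. Taking $s=1/2$ therefore bounds the variance reduction by $4e^\epsilon M^2t^2$.

Binary LDP randomized response applied to the indicator of $f(X)>Ef(X)$ has $|Q^+(y)-Q^-(y)|=t$ at both outputs. Its variance reduction is at least $4M^2t^2$. ∎

## Appendix C: Proof of Theorem 3

Paths are $1$-Lipschitz in the $\ell_1$ norm. By Arzelà–Ascoli and bounded convergence, the maximum in (6) is attained. Convex combinations of paths are paths and $V$ is concave, so $L_{\mathcal P}$ is concave.

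Write $\nu_t=z(t)/t$. Since $\frac12z^{\mathsf T}Dz=t^2V(\nu_t)$, integration by parts gives
$$\int_0^1h(\nu_t)\cdot dz(t)=V(\theta)+\int_0^1V(\nu_t)\,dt.\tag{9}$$

**Step 1. Lower bound.** Take an optimal menu. Let $\ell_x(\nu)$ be the error given $X=x$ of $Q^\nu$, used with the posterior mean $g$ for the prior $\nu$. Under $\lambda$, the estimate $g(Y)$ has mean $E_\nu f$ and variance $V(\nu)-\mathcal E^T(\nu)$. The left inequality of (1) therefore gives
$$\ell_x(\nu)\ge\eta\,E_\lambda\|f(x)-g(Y)\|^2=\eta\big(h_x(\nu)-\mathcal E^T(\nu)\big)\ge\eta h_x(\nu)-O(\eta^2).$$
The last bound is uniform in $\nu$, because randomized response gives $\mathcal E^T\le\eta d\max D_{xy}$.

A curator with prior $\nu'$ can report $\nu$ and use the same estimator. So $\mathcal E^T(\nu')\le\nu'\cdot\ell(\nu)$, with equality at $\nu'=\nu$. Along a path, for $s<t$,
$$t\,\mathcal E^T(\nu_t)-s\,\mathcal E^T(\nu_s)\ge\big(z(t)-z(s)\big)\cdot\ell(\nu_t).$$
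The increments of $z$ are nonnegative. Summing over finer and finer partitions and using (9) yields $\mathcal E^T(\theta)\ge\eta L_{\mathcal P}(\theta)-O(\eta^2)$.

**Step 2. A scoring rule.** Fix $\gamma\in(0,1)$ and put $\mathcal P'=(1-\gamma)\mathcal P+\gamma\Delta$. This compact convex subset of $\Delta^\circ$ contains a neighborhood of $\mathcal P$ in $\Delta$. Extend $L_{\mathcal P'}$ homogeneously, with degree one, to a concave function $F$ on the cone over $\mathcal P'$.

Each $r\in\mathcal P$ is interior to this cone, so $F$ has a supergradient $b$ there. Homogeneity gives
$$r\cdot b=F(r),\qquad\theta\cdot b\ge F(\theta)\quad\text{for }\theta\in\mathcal P.$$

For small $s>0$, append the segment from $r$ to $r+se_x$ to an optimal path in $\mathcal P'$. By (9) and rescaling,
$$F(r+se_x)\ge F(r)+h_x(r)\ln(1+s).$$
Hence $b_x\ge h_x(r)>0$. The set $\Gamma$ of all such pairs $(r,b)$ is closed. It is also bounded, because $b\ge0$, $r\cdot b=F(r)$, and the coordinates of $r$ are bounded away from zero.

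**Step 3. The menu.** For $(r,b)\in\Gamma$, put $k_x=(1+\gamma)b_x+\gamma\|r-e_x\|^2$ and
$$Q_x(y)=\eta\,r_y\,\frac{k_x}{h_x(r)}\qquad(y\ne x).$$
Place the remaining probability at $y=x$. For small $\eta$, this defines a compact list of mechanisms. All estimates below are uniform over $\Gamma$ and $\theta\in\mathcal P$.

The estimator $f(Y)$ has error $\eta\,\theta\cdot k$. The posterior mean is within $O(\eta)$ of $f(Y)$, so orthogonality gives $\mathcal E(\theta,Q)=\eta\,\theta\cdot k-O(\eta^2)$. Moreover,
$$\theta\cdot k\ge(1+\gamma)F(\theta)+\gamma(1-\|\theta\|^2)+\gamma\|r-\theta\|^2,$$
with equality when $r=\theta$. Every best choice therefore has $\|r-\theta\|^2=O(\eta)$.

Since $\lambda(y)=\theta_y+O(\eta)$, for small $\eta$ every best choice satisfies
$$\eta\le\lambda(y)\le(1+\gamma)r_y.$$
The first inequality gives the upper bound in (1). The second gives the lower bound off the diagonal, because $k_x\ge(1+\gamma)h_x(r)$. The diagonal entries tend to $1$, so they satisfy it too. By Remark 1, for all sufficiently large $\epsilon$,
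$$e^\epsilon\mathcal E^T(\theta)\le(1+\gamma)L_{\mathcal P'}(\theta)+\gamma\qquad\text{for all }\theta\in\mathcal P.\tag{10}$$

**Step 4. Limits.** As $\gamma\to0$, any sequence of optimal paths in $\mathcal P'$ has a subsequence converging to a path in $\mathcal P$. So $\limsup L_{\mathcal P'}(\theta)\le L_{\mathcal P}(\theta)$, which proves the first assertion.

For the second, (10) and $L_{\mathcal P'}\le2\max_{\mathcal P'}V$ give the upper bound. The first assertion for a singleton gives $e^\epsilon\mathcal E^{LIP}(\theta)\to2V(\theta)$. Applying this at a maximizer of $V$ gives the lower bound. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Put
$$\sigma=\max\{1/d,\ 1-\delta/\eta\},\qquad n=d\sigma\ge1.$$
Since $\eta n=\max\{\eta,d(\eta-\delta)\}$, it suffices to bound the error by a constant times $\eta n$.

We choose three constants depending only on $\kappa$: first $M\ge1$ large, then $K\ge4M$ large, then $\sigma_0\le1/K$ small. The constants in $O(\cdot)$ depend only on $\kappa$, and not on these choices.

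If $\sigma>\sigma_0$, LDP randomized response has error at most $d\eta\le\eta n/\sigma_0$. So assume $\sigma\le\sigma_0$. Then
$$\delta\ge(1-\sigma)\eta\ge\eta/2,\qquad d\eta\le2,\qquad\eta\le\eta n\le2\sigma.$$
Write $\tau=K\sigma$. The choice of $\sigma_0$ makes $\tau$ as small as we need.

*Step 1. The list.* Let
$$\mathcal R=\{r\in\mathbb R_+^d:\|r\|_1\le Mn,\ \|r\|\le2\sqrt n\}.$$
For $r\in\mathcal R$, put
$$u_x(r)=Kn+K\|r-e_x\|^2-2(Dr)_x\in[Kn/2,\ 6Kn].$$
Let $H_x=\sum_yD_{xy}=d\,h_x(\upsilon)\in[\kappa d,d]$, and define
$$Q^r_x(y)=\eta\Big(2r_y+\frac{u_x(r)}{H_x}\Big)\qquad(y\ne x),\tag{11}$$
with the remaining probability at $y=x$.

The fraction in (11) lies in $[\tau/2,6\tau/\kappa]$. Each row has off-diagonal mass $O(K\eta n)=O(\tau)$, so all diagonal entries are at least $1/2$. The estimator $f(Y)$ has error $O(K\eta n)$, as required. It remains to prove that every best choice is private.

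*Step 2. The curator's choice.* Fix $\theta\in\mathcal P_\delta$ and a minimizer $r$ of $\mathcal E(\theta,Q^r)$. Let $g_y=E[f(X)\mid Y=y]$ and $\beta_y=\Pr(X\ne y\mid Y=y)$. We have $\lambda(y)\ge\theta_y/2\ge\eta/4$ and $\lambda(y)\beta_y=O(\eta(r_y+\tau))$. Hence
$$\theta_y\beta_y=O(\eta(r_y+\tau)),\qquad\beta_y=O(r_y+\tau),\qquad\sum_y\Big(\theta_y+\frac1d\Big)\beta_y=O(\tau).\tag{12}$$

Put $c_{xy}=\|f(x)-g_y\|^2-\|f(x)-g_x\|^2$, so that $c_{xx}=0$. All distances are at most $1$ and $\|g_y-f(y)\|\le\beta_y$. Thus $|c_{xy}-D_{xy}|\le2\beta_y+\beta_x$. Define
$$w_x=\frac{\theta_x}{H_x}\sum_yc_{xy},\qquad\omega=\sum_xw_x,\qquad\xi_y=\sum_x(w_xD_{xy}-\theta_xc_{xy}).$$
By (12), $|w_x-\theta_x|=O(\tau\theta_x+\theta_x\beta_x)$. It follows that $\|w-\theta\|_1=O(\tau)$, $\omega=1+O(\tau)$, and $|\xi_y|=O(r_y+\tau)$.

Keep the estimator $g$ fixed and use it with $Q^s$, for $s\in\mathcal R$. Up to additive terms independent of $s$, its error is
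$$\eta\Big(2\sum_{x,y}\theta_xc_{xy}s_y+\sum_xw_xu_x(s)\Big).$$
Up to such terms again, this equals
$$\eta K\omega\,\|s-\zeta\|^2,\qquad\text{where }\zeta=\frac{w+\xi/K}{\omega}.$$
The pair $(r,g)$ is jointly optimal, so $r$ is the point of $\mathcal R$ nearest to $\zeta$.

The preceding estimates and $\eta\le2\sigma\le2/K$ give
$$|\zeta_y-\theta_y|=O(\tau\theta_y+\sigma+r_y/K).\tag{13}$$
Therefore
$$\|\zeta\|_1=O(n),\qquad\|\zeta\|\le1+O(\tau+\sqrt\sigma+1/K)\sqrt n.$$
Choose $M$ larger than the constant in the first bound. For large $K$ and small $\sigma_0$, the second bound is at most $2\sqrt n$. Then the positive part $\zeta_+$ lies in $\mathcal R$, so $r=\zeta_+$.

In particular $r_y\ge\zeta_y$. Since $\sigma=\tau/K$, estimate (13) yields, for large $K$ and small $\sigma_0$,
$$\theta_y\le\tfrac32r_y+\tfrac14\tau.\tag{14}$$

*Step 3. Privacy.* By (11), (14) and $\eta\le2\sigma_0$,
$$\lambda(y)\le\theta_y+O(\eta(r_y+\tau))\le2r_y+\tau/2.$$
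Thus $Q^r_x(y)\ge\eta\lambda(y)$ for $x\ne y$. The same holds on the diagonal, where $Q^r_y(y)\ge1/2\ge\eta$.

The largest entry of column $y$ is $Q^r_y(y)$, and
$$\lambda(y)\ge\theta_yQ^r_y(y)+(1-\theta_y)\eta\tau/2.$$
If $\theta_y\ge\eta$, this is at least $\eta Q^r_y(y)$. Otherwise $(1-\theta_y)\tau/2\ge\sigma$, and $\theta_y\ge(1-\sigma)\eta$ gives the same conclusion. So (1) holds, and Remark 1 completes part (a).

**Part (b).** Take $f(x)=e_x$, which doubles the errors of the scaled query. The upper bound follows from (a) and $V\le1$.

For the lower bound, let $P_x=\Pr(X=x\mid Y)$. The error is $\sum_xE[P_x(1-P_x)]$, and $EP_x=\theta_x$. LIP gives $1-P_x\ge\eta(1-\theta_x)$ and $P_x\le\theta_x/\eta$. Consequently
$$\mathcal E^T(\theta)\ge\max\Big\{\eta V(\theta),\ \sum_x\theta_x(1-\theta_x/\eta)_+\Big\}.\tag{15}$$
The first term gives $\mathcal E^T(\upsilon)\ge\eta/2$, which suffices when $\delta\ge\eta$.

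Suppose $\delta<\eta$, and put $s=\max\{\delta,\eta/2\}$. If $s>1/d$, then $\eta>2/d$, and (15) gives $\mathcal E^T(\upsilon)\ge1/2$.

Otherwise, $\upsilon$ is the average of the $d$ cyclic shifts of $(1-(d-1)s,s,\dots,s)$, all of which lie in $\mathcal P_\delta$. Concavity of $\mathcal E^T$ and (15) give
$$\mathcal E^T(\upsilon)\ge(d-1)\,s\,(1-s/\eta)\ge\frac{(d-1)(\eta-\delta)}4.$$
Together with $\mathcal E^T(\upsilon)\ge\eta/2$, this proves (b). ∎
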